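# A Value-Gap Convergence Proof for the Barrier-Metric First-Order Bilevel Method

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the barrier-metric first-order method of Hong and Grigas for bilevel problems whose lower variable lies in a fixed polytope. Their main theorem states that two lower trackers remain in moving Dikin neighborhoods, and that the barrier-smoothed objective reaches squared gradient norm $\widetilde O(K^{-2/3})$ within $K$ outer iterations. We give a short, self-contained proof. Invariance follows because the logarithm of one plus the Dikin error changes additively when the center moves. The rate follows from a potential built from function values, which needs no smoothness of the outer objective and no second-order expansion of the centers. The argument removes the logarithmic factor from the deterministic rate and also gives the $\widetilde O(K^{-2/5})$ stochastic rate. Like the original proof, it requires a small neighborhood radius. We weaken that requirement and show that the weakened form is necessary up to an absolute constant.

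## 1 Introduction

A bilevel problem with a polyhedral lower feasible set $Y$ has the form

$$
\min_{x\in\mathbb R^{d_x}} f(x,y^\star(x)),\qquad y^\star(x)\in\arg\min_{y\in Y} g(x,y).
$$

Its objective can have kinks where the active constraints change. Hong and Grigas (2026), cited below as [HG], remove the kinks with a logarithmic barrier. They minimize the resulting objective $F_\mu$ using only gradients of $f$ and $g$, with lower-level steps preconditioned by the barrier Hessian. Their main result, Theorem 3 of [HG], gives forward invariance of two Dikin neighborhoods and the rate $\min_{k<K}\|\nabla F_\mu(x_k)\|^2=\widetilde O(K^{-2/3})$.

The potential used in [HG] adds to $F_\mu$ the squared distances from two trackers to two moving centers. Each distance is measured in a norm that moves with its center. Controlling this potential takes Lipschitz bounds for $\nabla F_\mu$ and for the Jacobians of both center maps, two cross-term lemmas, and two recursions with change-of-norm factors.

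We measure the trackers by their optimality gaps instead. The potential becomes

$$
V=f(x,y)+\lambda\Bigl[\psi(x,y)+\psi(x,z)-2\min_{y'}\psi(x,y')\Bigr],
$$

where $\psi$ is the lower objective with its barrier. This expression contains no local norm and is affine in the multiplier $\lambda$. The outer update is handled by the ordinary descent lemma, and none of the estimates just listed is needed.

### 1.1 Our Contributions

- **A short proof of the main theorem.** We prove invariance and the deterministic rate for the same algorithm and schedules as [HG], without using any of its lemmas. The rate is $O(K^{-2/3})$, with no logarithm.
- **The stochastic rate from the same argument.** Upper-level noise adds two variance terms to the descent inequality, which gives Theorem 4 of [HG].
- **The admissible radius.** Appendix E.1 of [HG] assumes throughout that the radius $\eta$ is at most of order $\rho/\ell$, the reciprocal of a local condition number. The theorem statements there do not repeat this assumption. We need only order $\sqrt{\rho/\ell}$, and we show that invariance can fail beyond that order.

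### 1.2 Related Work

Finite-time analysis of bilevel problems with a strongly convex lower level goes back to Ghadimi and Wang (2018). Kwon et al. (2023a) developed the two-tracker penalty method behind [HG] and proved the Euclidean form of the $O(1/\lambda)$ bias bound. Kwon et al. (2023b) wrote the penalized objective as a difference quotient of perturbed lower values, and we adopt that parametrization. Chen et al. (2023) run their descent argument on the penalized objective and pass to the true one through the bias bound, as we do. Jiang et al. (2024) study barrier reformulations with coupled constraints.

Two further ideas are borrowed. Potentials with an inner optimality gap were used for minimax problems by Yang et al. (2020, 2021). The second of these papers points out that they avoid smoothness of the solution map. The quantity $\log(1+r)$, with $r$ a Dikin distance, comes from the Riemannian geometry of barriers of Nesterov and Todd (2002). In addition, the distance estimate in our Lemma 1 follows the frozen-metric computation of [HG], with a sharper bound on one term. What is new here is the combination of these tools for the barrier-metric method. We prove everything that we use beyond standard calculus and convexity.

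## 2 Problem Formulation and Algorithm

Let $Y=\{y\in\mathbb R^{d_y}:Ay\le b\}$ be compact with nonempty interior, where $A$ has nonzero rows $a_i^\top$. Norms without a subscript are Euclidean.

**Assumption 1 (Objective regularity).** The functions $f,g$ are $C^2$, and:

- **(A1)** $\nabla f$ and $\nabla g$ are Lipschitz in $(x,y)$, with constants $\ell_{f,1}$ and $\ell_{g,1}$.
- **(A2)** $g(x,\cdot)$ is convex for each $x$.
- **(A3)** $\nabla^2 g$ is Lipschitz, with constant $\ell_{g,2}$.
- **(A4)** $\|\nabla_xf\|,\|\nabla_yf\|\le\ell_{f,0}$ and $\|\nabla_xg\|\le\ell_{g,0}$.

[HG] also assumes that $g(x,\cdot)$ is strongly convex and that $\nabla^2f$ is Lipschitz. We use neither.

### 2.1 Barrier Smoothing

Fix $\mu>0$. With slacks $s_i(y)=b_i-a_i^\top y$, set

$$
\phi(y)=-\sum_i\log s_i(y),\qquad H(y)=\nabla^2\phi(y)=\sum_i\frac{a_ia_i^\top}{s_i(y)^2},\qquad \psi=g+\mu\phi .
$$

Both trackers work on members of one family, $h_\sigma=\psi+\sigma f$ with $\sigma\ge0$. We define its *center*, *value* and *gap* by

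$$
c_\sigma(x)=\arg\min_{y\in\operatorname{int}Y}h_\sigma(x,y),\qquad v_\sigma(x)=h_\sigma(x,c_\sigma(x)),\qquad \Delta_\sigma(x,y)=h_\sigma(x,y)-v_\sigma(x).
$$

Proposition 1 shows that these are well defined in the range of $\sigma$ that we use. The smoothed and penalized objectives are

$$
F_\mu(x)=f(x,c_0(x)),\qquad C_\lambda(x)=\lambda\bigl(v_{1/\lambda}(x)-v_0(x)\bigr).
$$

In [HG], the centers $c_0$ and $c_{1/\lambda}$ are called $y^\star_\mu$ and $y^\star_{\lambda,\mu}$.

### 2.2 The Barrier-Metric First-Order Algorithm

The parameters are an integer $T\ge1$, a ratio $\xi>0$, and positive sequences $\alpha_k,\gamma_k,\lambda_k$. Write

$$
\sigma_k=1/\lambda_k,\qquad \beta_k=\alpha_k\lambda_k,\qquad \delta_k=\lambda_{k+1}-\lambda_k .
$$

**Algorithm 1** ([HG], in the present notation). Given $x_0,y_0,z_0$, repeat for $k=0,1,\dots$:

1. Starting from $z_k^{(0)}=z_k$ and $y_k^{(0)}=y_k$, compute for $t=0,\dots,T-1$
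$$
\begin{aligned}
z_k^{(t+1)}&=z_k^{(t)}-\gamma_kH(z_k)^{-1}\nabla_yh_0(x_k,z_k^{(t)}),\\
y_k^{(t+1)}&=y_k^{(t)}-\beta_kH(y_k)^{-1}\nabla_yh_{\sigma_k}(x_k,y_k^{(t)}).
\end{aligned}
$$
2. Set $z_{k+1}=z_k^{(T)}$ and $y_{k+1}=y_k^{(T)}$.
3. Set $x_{k+1}=x_k-\xi\alpha_kq_k$, where
$$
q_k=\lambda_k\bigl[\nabla_xh_{\sigma_k}(x_k,y_{k+1})-\nabla_xh_0(x_k,z_{k+1})\bigr].
$$

## 3 Convergence Analysis under Dikin Geometry

We first state the estimates for the family $h_\sigma$, then the schedule conditions and the theorems. The proofs are in Appendices A–E.

### 3.1 Dikin Geometry

**Notation.** For $c\in\operatorname{int}Y$, let $\|u\|_c^2=u^\top H(c)u$, with dual norm $\|\cdot\|_{c,*}$. If $r=\|y-c\|_c<1$, then $|s_i(y)/s_i(c)-1|\le r$ for every $i$. Hence $y$ is interior, and

$$
(1+r)^{-2}H(c)\preceq H(y)\preceq(1-r)^{-2}H(c).\tag{1}
$$

Since $Y$ is compact, its slacks are bounded and $A$ has full column rank. So there is $\kappa\ge1$ such that, for every interior $c$,

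$$
I\preceq\kappa^2H(c),\qquad \|u\|\le\kappa\|u\|_c,\qquad \|w\|_{c,*}\le\kappa\|w\|.\tag{2}
$$

Fix $\eta\in(0,1/2)$ and let $B(c)=\{y:\|y-c\|_c\le\eta\}$. Fix constants

$$
0<\rho\le\mu(1-2\eta)^2,\qquad \ell\ge\kappa^2\ell_{g,1}+\mu(1-2\eta)^{-2},\qquad \ell_0=\kappa\ell_{f,0}.
$$

In particular $\rho\le\ell$. Throughout, $\sigma$ ranges over $[0,1/\lambda_0]$, where

$$
\lambda_0\ge\max\Bigl\{\frac{2\kappa^2\ell_{f,1}}{\rho},\ \frac{8\ell_0}{\eta\rho}\Bigr\}.\tag{3}
$$

**Proposition 1 (Curvature and center drift).** Under Assumption 1 and (3), the following hold.

(i) For every interior $c$ and every $y\in B(c)$,
$$
\tfrac{\rho}{2}H(c)\preceq\nabla^2_{yy}h_\sigma(x,y)\preceq\tfrac{3\ell}{2}H(c).
$$
The center $c_\sigma(x)$ exists, is unique, and is $C^1$ in $(x,\sigma)$.

(ii) Let $c=c_\sigma(x)$, $c'=c_{\sigma'}(x')$ and $\omega=\frac2\rho\bigl(\ell\|x'-x\|+\ell_0|\sigma'-\sigma|\bigr)$. Then $\|c'-c\|\le\kappa\omega$, and for every $y$,
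$$
\log(1+\|y-c'\|_{c'})\le\log(1+\|y-c\|_c)+\omega .
$$

(iii) The gradient $\nabla v_\sigma$ is $(3\ell^2/\rho)$-Lipschitz. For $c=c_\sigma(x)$ and $y\in B(c)$,
$$
\|y-c\|_c^2\le\frac4\rho\Delta_\sigma(x,y),\qquad \|\nabla_xh_\sigma(x,y)-\nabla v_\sigma(x)\|^2\le\frac{4\ell^2}{\rho}\Delta_\sigma(x,y).
$$

**Proposition 2 (Penalty bias).** Under the same hypotheses, there is a constant $c_x$ such that $\|\nabla C_\lambda(x)-\nabla F_\mu(x)\|\le c_x/\lambda$ for all $x$ and all $\lambda\ge\lambda_0$.

### 3.2 Barrier-aware Schedules and Convergence Analysis

Put $G=\ell_{f,0}/\lambda_0+2\ell_{g,0}$ and $\tau_k=T\rho\beta_k$. The number $\tau_k$ sets the scale of the contraction in round $k$.

**Definition 1.** The parameters are *barrier-aware* if (3) holds and, for every $k$,

$$
\eta\le\tfrac1{16}\sqrt{\rho/\ell},\tag{B0}
$$

$$
\beta_k\le\gamma_k\le\min\Bigl\{\frac1{4\ell},\frac1{4T\rho}\Bigr\},\tag{B1}
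$$

$$
0\le\delta_k/\lambda_k\le\tau_k/16,\tag{B2}
$$

$$
\frac\xi T\le\min\Bigl\{\frac{\eta\rho^2}{192\,\ell G},\ \frac{\rho^2}{36\,\ell^2}\Bigr\}.\tag{B3}
$$

Note that $\tau_k\le1/4$ and $\eta\le1/16$.

**Remark 1 (The hypotheses of [HG] imply these).** Take $\rho=\rho_\psi^\eta$ and $\ell=\ell_{\psi,1}^\eta$, with the constants of Table 1 of [HG]. The conventions there allow the first constant to be decreased and the others to be enlarged, which is also covered.

- Conditions (S1) and (S2) of [HG] contain (3), (B1) and (B2). Their additional bound on $\alpha_k$ is not needed.
- Since $\ell^\eta_{\lambda,0}\ge3\ell/\rho$, the second term of (S3) gives the first term of (B3).
- Since $\ell^\eta_{*,0}\ge3\ell/\rho$, the third term of (S3) gives $\xi/T\le c_\xi\rho^3/(9\ell^3)$. Here $c_\xi$ is their sufficiently small absolute constant, and any $c_\xi\le1/4$ yields the second term of (B3).
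- Appendix E.1 of [HG] chooses $\eta$ so that $((1-\eta)^{-2}-1)L\le m/4$ for the curvature bounds $(m,L)$ of each tracker. For the $y$-tracker, $m=\lambda\rho/2$ and $L\ge\lambda\ell$. This forces $\eta\le\rho/(16\ell)$, which implies (B0).

**Theorem 1 (Tube invariance).** Suppose Assumption 1 holds, the parameters are barrier-aware, $z_0\in B(c_0(x_0))$ and $y_0\in B(c_{\sigma_0}(x_0))$. Then, for all $k\ge0$ and $0\le t\le T$,

$$
z_k^{(t)}\in B(c_0(x_k)),\qquad y_k^{(t)}\in B(c_{\sigma_k}(x_k)).
$$

**Theorem 2 (Deterministic convergence).** In addition to the hypotheses of Theorem 1, suppose that $\inf F_\mu>-\infty$ and

$$
\alpha_k=\frac{\alpha_0}{(k+k_0)^{1/3}},\qquad \gamma_k=\gamma_0,\qquad \lambda_k=\lambda_0\Bigl(\frac{k+k_0}{k_0}\Bigr)^{1/3}.
$$

Then both neighborhoods are forward invariant, and

$$
\min_{0\le k<K}\|\nabla F_\mu(x_k)\|^2=O(K^{-2/3}).
$$

Thus $O(\epsilon^{-3/2})$ outer iterations produce a point with $\|\nabla F_\mu\|^2\le\epsilon$.

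By Remark 1, these results contain Theorems 2 and 3 of [HG]. The schedule conditions can always be met by taking $\beta_k=\gamma_0$ small, then $k_0$ large, and then $\xi$ small.

### 3.3 Stochastic Extension

Now replace the gradients of $f$ in Algorithm 1 by random estimates.

**Assumption 2.** Each estimate is unbiased given the past. Whenever the query point lies in $B(c)$, with $c=c_{\sigma_k}(x_k)$, we have almost surely

$$
\|\widehat\nabla_xf\|\le\nu_x,\qquad \|\widehat\nabla_yf-\nabla_yf\|_{c,*}\le\nu_y .
$$

With $\widehat G=\nu_x/\lambda_0+2\ell_{g,0}$, these bounds satisfy

$$
\nu_y\le\tfrac7{64}\eta\rho\lambda_0,\qquad \frac{3\ell\xi\widehat G}{\rho}+\frac{T\ell_0}{8\lambda_0}\le\tfrac7{64}\eta T\rho .\tag{4}
$$

The first and third closure conditions in Appendix H.1 of [HG] imply (4). To see this, take $\nu_x=\bar\ell^\eta_{f,x,0}$ and $\nu_y=\bar\sigma_y^\eta$ there, and use Bernoulli's inequality $\Gamma_{L,k}\le\frac78T\rho\beta_k$.

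**Theorem 3 (Stochastic convergence).** Suppose that the hypotheses of Theorem 1 and Assumption 2 hold, that $\inf F_\mu>-\infty$, and that

$$
\alpha_k=\frac{\alpha_0}{(k+k_0)^{3/5}},\qquad \gamma_k=\frac{\gamma_0}{(k+k_0)^{2/5}},\qquad \lambda_k=\lambda_0\Bigl(\frac{k+k_0}{k_0}\Bigr)^{1/5}.
$$

Then both neighborhoods are almost surely forward invariant, and

$$
\min_{0\le k<K}\mathbb E\|\nabla F_\mu(x_k)\|^2=O(K^{-2/5}\log K).
$$

## 4 Necessity of the Radius Condition

The following example shows that Theorem 3 of [HG] cannot be read as holding for every $\eta\in(0,1/2)$, however small the step sizes are. It plays no part in the proofs above.

**The instance.** Given $\eta\in(0,1/2)$, put $t=\eta/\sqrt2$, $n=(1+t,1)$ and $R=22\mu/t^2$. Take

$$
Y=\{y_1\le1,\ y_2\le1,\ -y_1-y_2\le1\},\qquad f=0,\qquad g=\tfrac\mu2\|y\|^2+\tfrac R2\langle n,y\rangle^2 .
$$

All regularity assumptions of [HG] hold, and every center is $0$. The point $z=(t,-t)$ satisfies $H(0)z=z$ and $\|z\|_0=\eta$, so it is a valid warm start.

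**The first step leaves the neighborhood.** Let $p=(1-t)^{-2}\le4$ and $q=(1+t)^{-2}\le1$. Then $H(z)=\operatorname{diag}(p,q)+\mathbf 1\mathbf 1^\top$, so $H(z)^{-1}z$ is a positive multiple of $u=(q+2,-p-2)$. Using $\nabla\phi(z)=\bigl(\frac t{1-t},-\frac t{1+t}\bigr)$, we find

$$
\langle u,z+\nabla\phi(z)\rangle\le21t,\qquad \langle n,z\rangle=t^2,\qquad \langle n,u\rangle=2t+\frac1{1+t}-\frac1{(1-t)^2}\le-t .
$$

Hence $\langle u,\nabla_y\psi(z)\rangle\le21\mu t-Rt^3<0$. For every $\gamma>0$ it follows that

$$
\|z-\gamma H(z)^{-1}\nabla_y\psi(z)\|_0^2\ge\eta^2-2\gamma\langle H(z)^{-1}z,\nabla_y\psi(z)\rangle>\eta^2 .
$$

**Sharpness.** Here we may take $\kappa=3$ and $\ell_{g,1}=\mu+3R$. For $\eta\le1/4$, the extreme admissible values of $\rho$ and $\ell$ satisfy $\ell/\rho\le(70/\eta)^2$. So the constant $1/16$ in (B0) cannot be replaced by $70$.

## 5 Discussion

In this proof the Dikin geometry keeps the trackers where the lower problems are well conditioned, and it controls the penalty bias. Once these facts are known, the outer descent is a Euclidean computation with function values. As in [HG], the guarantees concern $F_\mu$ at fixed $\mu$, and the constants deteriorate as $\mu\to0$. When (B0) fails, invariance can fail, and we make no claim about the rate.

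## References

- L. Chen, Y. Ma and J. Zhang (2023). Near-optimal nonconvex-strongly-convex bilevel optimization with fully first-order oracles. arXiv:2306.14853.
- S. Ghadimi and M. Wang (2018). Approximation methods for bilevel programming. arXiv:1802.02246.
- [HG] T. Hong and P. Grigas (2026). A barrier-metric first-order method for linearly constrained bilevel optimization. arXiv:2605.11476.
- X. Jiang, J. Li, M. Hong and S. Zhang (2024). A barrier function approach for bilevel optimization with coupled lower-level constraints: formulation, approximation and algorithms. arXiv:2410.10670.
- J. Kwon, D. Kwon, S. Wright and R. Nowak (2023a). A fully first-order method for stochastic bilevel optimization. *ICML*.
- J. Kwon, D. Kwon, S. Wright and R. Nowak (2023b). On penalty methods for nonconvex bilevel optimization and first-order stochastic approximation. arXiv:2309.01753.
- Yu. Nesterov and M. J. Todd (2002). On the Riemannian geometry defined by self-concordant barriers and interior-point methods. *Foundations of Computational Mathematics* 2, 333–361.
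- J. Yang, N. Kiyavash and N. He (2020). Global convergence and variance-reduced optimization for a class of nonconvex-nonconcave minimax problems. arXiv:2002.09621.
- J. Yang, A. Orvieto, A. Lucchi and N. He (2021). Faster single-loop algorithms for minimax optimization without strong concavity. arXiv:2112.05604.

## Appendix A. Proofs for Section 3.1

By (A1) and (3), the gradient of $g+\sigma f$ is $(\ell/\kappa^2)$-Lipschitz in $(x,y)$. Since $\phi$ does not depend on $x$, the same is true of $\nabla_xh_\sigma$.

### A.1 Proof of Proposition 1

**(i) Curvature.** For $y\in B(c)$, inequalities (1)–(3) give

$$
0\preceq\nabla^2_{yy}g\preceq\kappa^2\ell_{g,1}H(c),\qquad \pm\sigma\nabla^2_{yy}f\preceq\tfrac\rho2H(c),\qquad \rho H(c)\preceq\mu H(y)\preceq\frac{\mu H(c)}{(1-2\eta)^2}.
$$

Adding these proves the two bounds. Taking $y=c$ shows that $\nabla^2_{yy}h_\sigma\succ0$ on all of $\operatorname{int}Y$. Since $h_\sigma(x,\cdot)$ tends to infinity at the boundary, it has a unique minimizer. The implicit function theorem makes this minimizer $C^1$.

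**(ii) Drift.** Move the parameters from $(x,\sigma)$ to $(x',\sigma')$ along a segment in unit time. In this step, $c$ denotes the moving center. Differentiating $\nabla_yh_\sigma(x,c)=0$ gives

$$
\nabla^2_{yy}h_\sigma\,\dot c=-\nabla^2_{yx}(g+\sigma f)\,\dot x-\dot\sigma\,\nabla_yf .\tag{5}
$$

Take the inner product with $\dot c$ and use (i) and (2). This yields $\|\dot c\|_c\le\omega$, and hence the Euclidean bound.

For fixed $y$, let $u_i=s_i(y)/s_i(c)-1$, so that $\|u\|=\|y-c\|_c$. Then

$$
\dot u_i=(1+u_i)\frac{a_i^\top\dot c}{s_i(c)},\qquad\text{so}\qquad \|\dot u\|\le(1+\|u\|)\,\|\dot c\|_c .
$$

Thus the Lipschitz function $\log(1+\|u\|)$ has derivative at most $\omega$ almost everywhere. Integrating proves the claim.

**(iii) Values and gaps.** By the chain rule and stationarity, $\nabla v_\sigma(x)=\nabla_xh_\sigma(x,c_\sigma(x))$. By (ii), its Lipschitz constant is at most $(\ell/\kappa^2)(1+2\kappa\ell/\rho)\le3\ell^2/\rho$. The first gap inequality is the strong convexity in (i). The second follows from the first, since $\|\nabla_xh_\sigma(x,y)-\nabla v_\sigma(x)\|\le\ell\|y-c\|_c$. ∎

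### A.2 Proof of Proposition 2

Fix $x$ and omit it from the notation. Put $\sigma=1/\lambda$, $c=c_0(x)$ and $d=c_\sigma(x)-c$. The constants in $O(\cdot)$ below do not depend on $x$ or $\sigma$. Proposition 1(ii), applied with $y=c_\sigma(x)$, and (3) give

$$
\|d\|_c\le e^{2\ell_0\sigma/\rho}-1\le4\ell_0\sigma/\rho\le\eta/2 .
$$

Let $M=\nabla^2_{yy}\psi(c)$. On the segment from $c$ to $c+d$, the Hessian $\nabla^2_{yy}\psi$ differs from $M$ by $O(\sigma)$, as an operator from $\|\cdot\|_c$ to $\|\cdot\|_{c,*}$. This follows from (1) for the barrier, and from (A3) and (2) for $g$. Since $\nabla_y\psi(c)=0$, we obtain, in the norm $\|\cdot\|_{c,*}$,

$$
0=\nabla_y\psi(c+d)+\sigma\nabla_yf(c+d)=Md+\sigma\nabla_yf(c)+O(\sigma^2).
$$

As $M\succeq\frac\rho2H(c)$, it follows that $d/\sigma=-M^{-1}\nabla_yf(c)+O(\sigma)$ in $\|\cdot\|_c$. By (2), the same holds in the Euclidean norm. Using (A1) and (A3) once more,

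$$
\begin{aligned}
\nabla C_\lambda&=\nabla_xf(c+d)+\sigma^{-1}\bigl[\nabla_xg(c+d)-\nabla_xg(c)\bigr]\\
&=\nabla_xf(c)-\nabla^2_{xy}g(c)\,M^{-1}\nabla_yf(c)+O(\sigma).
\end{aligned}
$$

By (5) and the chain rule, the first two terms on the last line equal $\nabla F_\mu(x)$. ∎

## Appendix B. Tracker Contraction

One lemma covers both trackers and both measures of error.

**Lemma 1.** Assume (B0). Let $c=c_\sigma(x)$, let $y,\bar y\in B(c)$, and let $0<\gamma\le1/(4\ell)$. Then $y^+=y-\gamma H(\bar y)^{-1}\nabla_yh_\sigma(x,y)$ satisfies

$$
\|y^+-c\|_c^2\le\bigl(1-\tfrac{\rho\gamma}2\bigr)\|y-c\|_c^2,\qquad \Delta_\sigma(x,y^+)\le\bigl(1-\tfrac{\rho\gamma}2\bigr)\Delta_\sigma(x,y).
$$

*Proof.* Choose linear coordinates in which $H(c)=I$. Write $e=y-c$, $w=\nabla_yh_\sigma(x,y)$ and $S=H(\bar y)^{-1}$. By (1), the eigenvalues of $S$ lie in $[(1-\eta)^2,(1+\eta)^2]$. Since $\eta\le1/16$,

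$$
\tfrac34I\preceq S\preceq\tfrac87I,\qquad \|S-I\|\le\tfrac{33}{16}\eta,\qquad \tfrac{3\ell}2\gamma\|S\|^2\le\tfrac12 .\tag{6}
$$

**Distance.** We have $w=Me$, where the averaged Hessian $M$ is symmetric with eigenvalues in $[\rho/2,3\ell/2]$. With $p=\langle w,e\rangle$, this gives $\|e\|^2\le2p/\rho$ and $\|w\|^2\le3\ell p/2$. By (6) and (B0),

$$
|\langle(S-I)w,e\rangle|\le\tfrac{33}{16}\eta\sqrt{3\ell/\rho}\;p\le\tfrac14p,\qquad \gamma\|Sw\|^2\le\tfrac12p .
$$

Therefore

$$
\|e-\gamma Sw\|^2\le\|e\|^2-\tfrac32\gamma p+\tfrac12\gamma p\le\bigl(1-\tfrac{\rho\gamma}2\bigr)\|e\|^2 .
$$

**Gap.** Both $y$ and $y^+$ now lie in the convex set $B(c)$. Proposition 1(i) and (6) give

$$
\Delta_\sigma(x,y^+)-\Delta_\sigma(x,y)\le-\gamma\langle w,Sw\rangle+\tfrac{3\ell}4\gamma^2\|Sw\|^2\le-\tfrac\gamma2\|w\|^2 .
$$

Strong convexity gives $\Delta_\sigma(x,y)\le\langle w,e\rangle-\frac\rho4\|e\|^2\le\|w\|^2/\rho$, which finishes the proof. ∎

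Suppose both trackers start round $k$ in their neighborhoods. By Lemma 1, all their inner iterates stay there. Since $\gamma_k\ge\beta_k$ and $\tau_k\le1/4$, the $T$ inner steps multiply each squared distance and each gap by at most

$$
(1-\rho\beta_k/2)^T\le e^{-\tau_k/2}\le1-\tau_k/3 .\tag{7}
$$

## Appendix C. Proof of Theorem 1

We use induction on $k$. Suppose both trackers start round $k$ in their neighborhoods, so that their inner iterates stay there.

**Contraction.** By (7), each tracker ends at a Dikin distance $r\le(1-\tau_k/6)\eta$ from its center. Concavity of the logarithm gives

$$
\log(1+r)\le\log(1+\eta)-\eta\tau_k/9 .\tag{8}
$$

**Drift.** By (A4), $\|q_k\|\le\lambda_kG$, so $\|x_{k+1}-x_k\|\le\xi\beta_kG$. By (B2), $\sigma_k-\sigma_{k+1}\le\tau_k/(16\lambda_0)$. For either center, (B3) and (3) then bound the number $\omega$ of Proposition 1(ii):

$$
\omega\le\frac{2\ell\xi\beta_kG}{\rho}+\frac{\ell_0\tau_k}{8\rho\lambda_0}\le\frac{\eta\tau_k}{96}+\frac{\eta\tau_k}{64}\le\frac{\eta\tau_k}9 .\tag{9}
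$$

By (8), (9) and Proposition 1(ii), each tracker is within Dikin distance $\eta$ of its new center. ∎

## Appendix D. Proof of Theorem 2

### D.1 Lyapunov Descent

With $\sigma=1/\lambda$, the potential has two forms:

$$
\begin{aligned}
V(x,y,z,\lambda)&=f(x,y)+\lambda\bigl[\psi(x,y)+\psi(x,z)-2v_0(x)\bigr]\\
&=C_\lambda(x)+\lambda\bigl[\Delta_\sigma(x,y)+\Delta_0(x,z)\bigr].
\end{aligned}\tag{10}
$$

The first form shows that

$$
V\ge f(x,y)\ge V_{\min}:=\inf F_\mu-\ell_{f,0}\operatorname{diam}Y .
$$

Put $\lambda_{-1}=\lambda_0$, $V_k=V(x_k,y_k,z_k,\lambda_{k-1})$ and $P_k=\nabla C_{\lambda_k}(x_k)$.

**Proposition 3 (Lyapunov descent).** Under the hypotheses of Theorem 1, suppose that $\lambda_{k-1}\beta_{k-1}\le\frac43\lambda_k\beta_k$ for all $k\ge1$. Then, for all $k\ge0$,

$$
V_{k+1}\le V_k-\frac{\xi\alpha_k}4\|P_k\|^2+\frac{3\ell_0^2}{\rho}(\sigma_{k-1}-\sigma_k).
$$

*Proof.* We drop the index $k$ from $x,y,z,\lambda,\sigma,\alpha,\tau,q,P$, and set

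$$
D=\Delta_\sigma(x,y)+\Delta_0(x,z),\qquad D^+=\Delta_\sigma(x,y_{k+1})+\Delta_0(x,z_{k+1}).
$$

By Theorem 1, Proposition 1(iii) applies to all four gaps. We pass from $V_k$ to $V_{k+1}$ by updating the multiplier, then the trackers, and then $x$.

**Multiplier.** The potential is affine in its last argument. By (10), raising that argument from $\lambda_{k-1}$ to $\lambda$ changes $V$ by

$$
\delta_{k-1}\bigl[D+\sigma\bigl(C_\lambda(x)-f(x,y)\bigr)\bigr].
$$

Since $v_\sigma(x)\le h_\sigma(x,c_0(x))$, we have $C_\lambda(x)\le f(x,c_0(x))$. Let $r$ be the Dikin distance from $y$ to its center $c_\sigma(x)$. Proposition 1(ii) gives $\|c_0(x)-y\|\le\kappa(2\ell_0\sigma/\rho+r)$. Hence

$$
\sigma\bigl(C_\lambda(x)-f(x,y)\bigr)\le\frac{2\ell_0^2\sigma^2}\rho+\ell_0\sigma r\le\frac{3\ell_0^2\sigma^2}\rho+\frac{\rho r^2}4\le\frac{3\ell_0^2\sigma^2}\rho+D .
$$

We have $\delta_{k-1}\sigma^2\le\sigma_{k-1}-\sigma_k$. Also $2\delta_{k-1}\le\lambda\tau/6$, by (B2) and the hypothesis. So this update changes $V$ by at most

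$$
\frac{\lambda\tau}6D+\frac{3\ell_0^2}\rho(\sigma_{k-1}-\sigma_k).\tag{11}
$$

**Trackers.** By (10) and (7), the inner loops change $V$ by

$$
\lambda(D^+-D)\le-\frac{\lambda\tau}3D .\tag{12}
$$

**Outer step.** Define

$$
e_y=\lambda\bigl[\nabla_xh_\sigma(x,y_{k+1})-\nabla v_\sigma(x)\bigr],\qquad e_z=\lambda\bigl[\nabla_xh_0(x,z_{k+1})-\nabla v_0(x)\bigr].
$$

At the current point,

$$
\nabla_xV=(P+e_y)+e_z,\qquad q=(P+e_y)-e_z .
$$

By Proposition 1(iii), $\nabla_xV$ is Lipschitz in $x$ with constant $\lambda(2\ell+6\ell^2/\rho)\le L:=8\lambda\ell^2/\rho$. By (B3),

$$
\xi\alpha L=8(\xi/T)(\ell/\rho)^2\tau\le1/2 .
$$

The descent lemma therefore bounds the change in $V$ by

$$
\begin{aligned}
-\xi\alpha\bigl(\|P+e_y\|^2-\|e_z\|^2\bigr)+\frac{\xi\alpha}4\|q\|^2
&\le-\frac{\xi\alpha}2\|P+e_y\|^2+\frac{3\xi\alpha}2\|e_z\|^2\\
&\le-\frac{\xi\alpha}4\|P\|^2+\frac{3\xi\alpha}2\bigl(\|e_y\|^2+\|e_z\|^2\bigr).
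\end{aligned}
$$

Proposition 1(iii) gives $\|e_y\|^2+\|e_z\|^2\le4\lambda^2\ell^2D^+/\rho$. By (B3) again, this update changes $V$ by at most

$$
-\frac{\xi\alpha}4\|P\|^2+\frac{\lambda\tau}6D^+ .\tag{13}
$$

Add (11), (12) and (13). Since $D^+\le D$, the gap terms have a nonpositive sum. ∎

### D.2 The Rate

Invariance is Theorem 1. For the given schedule, $\beta_k$ is constant and $\lambda_k$ increases, so Proposition 3 applies. Summing it gives

$$
\frac\xi4\sum_{k<K}\alpha_k\|P_k\|^2\le W:=V_0-V_{\min}+\frac{3\ell_0^2}{\rho\lambda_0}.
$$

At least $K/2$ indices satisfy $\lfloor K/2\rfloor\le k<K$, and each has $\alpha_k\ge\alpha_K$. One of them therefore has $\|P_k\|^2\le8W/(\xi K\alpha_K)$. For that index, Proposition 2 yields

$$
\|\nabla F_\mu(x_k)\|^2\le\frac{16W}{\xi K\alpha_K}+\frac{2c_x^2}{\lambda_{\lfloor K/2\rfloor}^2}.\tag{14}
$$

Both terms are $O(K^{-2/3})$. ∎

## Appendix E. Proof of Theorem 3

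Each noisy update is the noiseless update from the same point plus a perturbation of conditional mean zero.

**Invariance.** We repeat the induction of Appendix C. The $z$-tracker has no noise and still satisfies (8). For the $y$-tracker, (6) and (4) bound the Dikin norm of each perturbation by

$$
\tfrac87\alpha_k\nu_y\le\eta\rho\beta_k/8 .
$$

By Lemma 1, its distances $r_t$ to the center satisfy $r_{t+1}\le(1-\rho\beta_k/4)r_t+\eta\rho\beta_k/8$. Induction on $t$ gives

$$
r_t\le\frac\eta2\bigl(1+(1-\rho\beta_k/4)^t\bigr)\le\eta .
$$

In particular, $r_T\le\frac\eta2(1+e^{-\tau_k/4})\le(1-\frac{31}{256}\tau_k)\eta$. Since $1+\eta\le\frac{17}{16}$ and $\frac{31}{256}\cdot\frac{16}{17}>\frac19$, inequality (8) holds for this tracker too.

The first bound in (9) holds with $\widehat G$ in place of $G$. By (4), it gives $\omega\le\frac7{64}\eta\tau_k\le\eta\tau_k/9$. This closes the induction.

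**Expected descent.** The product $\lambda_k\beta_k$ is proportional to $1/\lambda_k$, and $\lambda_k/\lambda_{k-1}\le65/64$ by (B2). So the hypothesis of Proposition 3 holds, and (11) is unchanged.

The noisy and noiseless inner updates both lie in the neighborhood. Expand the gap around the noiseless one and use Proposition 1(i). The linear term has mean zero, and the quadratic term is at most $\frac{3\ell}4(\frac87\alpha_k\nu_y)^2\le\ell\alpha_k^2\nu_y^2$. Conditionally on the start of round $k$,

$$
\mathbb E D^+\le(1-\tau_k/3)D+T\ell\alpha_k^2\nu_y^2 .
$$

Expanding $V$ around the noiseless outer update in the same way adds at most $\frac L2\xi^2\alpha_k^2\nu_x^2$ to (13) in expectation. Adding the three updates as before gives

$$
\mathbb EV_{k+1}\le\mathbb EV_k-\frac{\xi\alpha_k}4\mathbb E\|P_k\|^2+\frac{3\ell_0^2}\rho(\sigma_{k-1}-\sigma_k)+\Bigl(2T\ell\nu_y^2+\frac{4\xi^2\ell^2\nu_x^2}\rho\Bigr)\alpha_k^2\lambda_k .
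$$

**The rate.** Since $\alpha_k^2\lambda_k$ is proportional to $1/(k+k_0)$, the argument for (14) holds in expectation with $W+O(\log K)$ in place of $W$. Both $K\alpha_K$ and $\lambda_{\lfloor K/2\rfloor}^2$ have order $K^{2/5}$, which proves the theorem. ∎
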